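\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\title{Cantor Sets of Switching Levels in the Control of Drawdowns under
Random Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diffusion model of Dudziak and Schmidli, in which an insurer
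adjusts its proportional reinsurance at renewal times in order to avoid being
observed in a large drawdown. An optimal retention rule is known to exist as a
measurable function of the drawdown. We determine how irregular it must be in
the worst case when the times between inspections have a bounded density and
are at least $h$. For all model parameters and all sufficiently small $h$, we
construct such a law for which every optimal rule alternates between full and
no reinsurance near each point of a Cantor set of dimension $1-O(h^{1/4})$.
The order $h^{1/4}$ is sharp: for every such law and small $h$, some optimal
rule is continuous outside a set of dimension at most $1-ch^{1/4}$. The same
exponents govern the number of bands that a nearly optimal step rule needs in
the non-critical area.
\end{abstract}

\noindent Keywords: Drawdown; Proportional reinsurance; Random observations;
Hausdorff dimension

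\medskip
\noindent Classification: MSC: Primary 91B05; secondary 93E20, 28A80, 42B25

\section{Introduction}

\subsection{Problem Formulation}

An insurer that reviews its reinsurance only on inspection dates needs a rule
which turns the observed drawdown into a retention level. Such a rule is easy
to use if it fits into a short table. Under continuous monitoring, the rule
that minimises the discounted time in a large drawdown is explicit and has at
most one jump \cite{BS}. In \cite{DS}, the drawdown is inspected at renewal
times, and a measurable optimal rule is shown to exist. The rules computed
there are increasing for Poissonian inspection, but not always for periodic
inspection. We know of no published result beyond measurability for general
inspection laws. In this paper we ask how far measurability can be improved.
For laws with a bounded density and a minimal time between inspections, we give
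an example and an upper bound of matching order.

Cantor-like sets of switching times occur in deterministic control \cite{ZLH},
and smooth policies can be prescribed freely if the payoff may be chosen
\cite{BM}. Here the payoff and the dynamics are those of \cite{DS}, with
arbitrary parameters, and only the inspection law varies. Our upper bound
concerns the set on which a monotone function dominates its own shifted
Gaussian averages. The related set on which a function equals its centred
maximal function is studied in \cite{LW}, with regard to the Cantor part of the
derivative rather than to its dimension.

Fix $\theta>\eta>0$ and $\sigma,r,d>0$, and put $\kappa=\theta-\eta$. Let $W$
be a standard Brownian motion. Under the retention level $b\in[0,1]$, the
surplus has drift $\mu(b)=\theta b-\kappa$ and volatility $\sigma b$. Thus
$b=0$ is full reinsurance and $b=1$ is no reinsurance. With
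$Y_t=\theta t+\sigma W_t$, the drawdown started at $z\ge0$ under a constant
level $b$ is
\[
\Delta_z^b(t)=\max\Bigl\{z,\sup_{s\le t}(bY_s-\kappa s)\Bigr\}-(bY_t-\kappa t)\;.
\]
The inspection times $0=T_0<T_1<\cdots$ form a renewal process independent of
$W$. We write $F$ for the law of $T_1$ and $\ell=\E[\e^{-rT_1}]$. At each $T_k$
the insurer observes the drawdown $\Delta_k$ and chooses the retention level for
$[T_k,T_{k+1})$. The \emph{value function} $v(z)$ is the infimum of
\[
\E\Bigl[\sum_{k=0}^\infty \e^{-rT_k}\one_{\{\Delta_k>d\}}\Bigr]\;,
\qquad \Delta_0=z\;,
\]
over all adapted choices.

A \emph{rule} is a measurable map $\beta:[0,\infty)\to[0,1]$. It chooses
$\beta(\Delta_k)$ at time $T_k$, and its cost is denoted by $v^\beta$. The rule
is \emph{$\eps$-optimal} if $v^\beta\le v+\eps$ everywhere, and \emph{optimal}
if this holds with $\eps=0$. We measure the complexity of the problem in two
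ways.
\begin{itemize}
\item $D_F$ is the infimum, over all optimal rules, of the Hausdorff dimension
of the set of discontinuities of the rule.
\item $n_F(\eps)$ is the least number of intervals (\emph{bands}) into which the
non-critical area $[0,d]$ can be split such that some $\eps$-optimal rule is
constant on each of them.
\end{itemize}
Let $\cL_h$ be the class of laws with a bounded density and $T_1\ge h$, and let
$m(t)=\theta\sqrt t/\sigma$. Our main result is that there are absolute
constants $c,C>0$ such that, for all $h$ below a bound depending on the model
parameters,
\begin{equation}\label{main}
1-C\sqrt{m(h)}\;\le\;\sup_{F\in\cL_h}D_F\;\le\;1-c\sqrt{m(h)}\;.
\end{equation}
The same bounds hold with $\limsup_{\eps\to0}\log n_F(\eps)/\log(1/\eps)$ in
place of $D_F$. Note that $\sqrt{m(h)}$ is a multiple of $h^{1/4}$. In
contrast, if $F\in\cL_h$ has a continuous density, then some optimal rule has
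finitely many jumps in $[0,d]$, and $n_F(\eps)=O(\eps^{-1/2})$.

Section~\ref{sec:reg} treats small retention levels and gives the upper bounds
(Theorem~\ref{thm:upper}). They rest on a covering lemma, which is proved in
Section~\ref{sec:cover}. Section~\ref{sec:ex} contains the example
(Theorem~\ref{thm:lower}). An analyticity statement is verified in the
appendix.

\section{Regularity of Optimal Rules}\label{sec:reg}

\subsection{First Results and Small Retention Levels}

Throughout, $F$ has a bounded density $f$. We put $\hat f(t)=\e^{-rt}f(t)$ and
$\hat F(t)=\int_0^t\hat f$, with $\hat F=0$ on $(-\infty,0]$. The variable $Z$
is standard normal, with density $\varphi$, distribution function $\Phi$ and
tail $\bar\Phi$. In this subsection $C$ depends only on the model parameters,
while $C_F$ and $c_F$ may also depend on $F$. Constants may change from line to
line.

We use the following facts from \cite[Lemma 2.1, Theorems 2.3, 2.6, 2.8]{DS}.
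The function $v$ is increasing with values in $[0,(1-\ell)^{-1}]$, and
\begin{equation}\label{dpe}
v(z)=\one_{\{z>d\}}+u(z)\;,\quad u(z)=\min_{b\in[0,1]}Q(z,b)\;,\quad
Q(z,b)=\E[\e^{-rT_1}v(\Delta_z^b(T_1))]\;.
\end{equation}
A minimiser can be chosen measurably. The right-hand side is a contraction in
$v$ with constant $\ell$ for the supremum norm. We call $Q(z,b)-u(z)$ the
\emph{loss} of $b$ at $z$. Iterating \eqref{dpe} gives
\begin{equation}\label{loss}
v^\beta(z)-v(z)=\E\Bigl[\sum_{k=0}^\infty \e^{-rT_k}
\bigl(Q(\Delta_k,\beta(\Delta_k))-u(\Delta_k)\bigr)\Bigr]\;.
\end{equation}
Hence an $\eps$-optimal rule has loss at most $\eps$ at every $z$. Conversely, a
rule with loss at most $\eps$ at every $z$ is $\eps/(1-\ell)$-optimal.

Let $p_t(z,b;y)=\Prob[\Delta_z^b(t)>y]$. For $b>0$ write $\mu=\mu(b)$,
$\varsigma=\sigma b\sqrt t$ and $\xi=(z-y-t\mu)/\varsigma$. By
\cite[Lemma 2.4]{DS},
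\begin{equation}\label{law}
p_t(z,b;y)=\Phi(\xi)+R_t\;,\qquad
R_t=\e^{-2y\mu/(\sigma b)^2}\,\bar\Phi\Bigl(\frac{y+z-t\mu}{\varsigma}\Bigr)\;.
\end{equation}
Here $\Phi(\xi)=\Prob[z+\kappa t-bY_t>y]$, so $R_t$ is the effect of new
maxima. Since
$\e^{-2y\mu/(\sigma b)^2}\varphi((y+z-t\mu)/\varsigma)
=\varphi(\xi)\e^{-2yz/\varsigma^2}$, we have
\begin{equation}\label{dz}
\partial_zp_t(z,b;y)=\varsigma^{-1}\varphi(\xi)\bigl(1-\e^{-2yz/\varsigma^2}\bigr)\;.
\end{equation}
By \cite[Lemma 4.1]{DS}, for all real $x,\nu$ and all $a>0$,
\begin{equation}\label{res}
\int_0^\infty\frac{\e^{-rt}}{a\sqrt t}\,
\varphi\Bigl(\frac{x-\nu t}{a\sqrt t}\Bigr)\id t\le(\nu^2+2ra^2)^{-1/2}\;.
\end{equation}
For $\nu=\mu(b)$ and $a\ge\sigma b$, the right-hand side is bounded uniformly in
$b$. Let $b_0=\kappa/(2\theta)$. If $b\le b_0$, then $\mu\le-\kappa/2$, and
$\bar\Phi(x)\le\varphi(x)/x$ gives
$R_t\le2\kappa^{-1}\sigma^2b^2\varsigma^{-1}\varphi(\xi)$. Therefore
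\begin{equation}\label{refl}
\int_0^\infty \e^{-rt}R_t\id t\le Cb^2\;,\qquad 0<b\le b_0\;,\quad y,z\ge0\;.
\end{equation}
Finally, we split $Q=Q_1+Q_2$, where
\[
Q_1(z,b)=\int_0^\infty\hat f(t)p_t(z,b;d)\id t\;,\qquad
Q_2(z,b)=\E[\e^{-rT_1}u(\Delta_z^b(T_1))]\;.
\]

\begin{lemma}\label{lem:lip}
\begin{enumerate}
\item[(i)] $Q_1(\cdot,b)$ is Lipschitz with constant $C\|f\|_\infty$. The
functions $u$ and $Q(\cdot,b)$ are increasing and Lipschitz with constant
$L=C\|f\|_\infty/(1-\ell)$.
\item[(ii)] $Q_2$ is Lipschitz with constant $\ell L$ in $z$ and with constant
$CL\|f\|_\infty$ in $b$.
\item[(iii)] Let $z=d-\kappa\tau\in[0,d]$, $b\le b_0$ and
$s=\sigma b\sqrt\tau/\kappa$. Then
\[
\bigl|Q_1(z,b)-\hat F(\infty)+\E\hat F(\tau+s(Z+m(\tau)))\bigr|
\le C\|f\|_\infty b^2\;.
\]
\item[(iv)] $|Q_1(z,b)-Q_1(z,0)|\le C\|f\|_\infty b$ for all $z\ge0$ and
$b\in[0,1]$.
\end{enumerate}
The assertions on $Q_1$ hold for any bounded function $f\ge0$.
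\end{lemma}

\begin{proof}
The first claim follows from \eqref{dz} and \eqref{res} for $b>0$, and from
$\Delta_z^0(t)=z+\kappa t$ for $b=0$. Pathwise,
$0\le\Delta_{z+x}^b-\Delta_z^b\le x$ for $x\ge0$. So $u$ and $Q(\cdot,b)$ are
increasing, and $\omega(x)=\sup_z(u(z+x)-u(z))$ satisfies
$\omega(x)\le C\|f\|_\infty x+\ell\omega(x)$. This gives (i) and the first part
of (ii). The second part follows from
$|\Delta_z^b(t)-\Delta_z^{b'}(t)|\le2|b-b'|\sup_{s\le t}|Y_s|$.

For (iii), we may drop $R_t$ by \eqref{refl}, and replace $Y_t$ by
$\theta t+\sigma\sqrt tZ$. The event $z+\kappa t-bY_t>d$ then becomes
$t>\tau_b$, where
\[
\sqrt{\tau_b}=\frac{\sigma bZ+\sqrt{\sigma^2b^2Z^2+4\kappa\tau(\kappa-\theta b)}}
{2(\kappa-\theta b)}\;.
\]
We have $|\sqrt{\tau_b}-\sqrt\tau|\le Cb(1+|Z|)$ and
$\kappa(\tau_b-\tau)=b(\theta\tau_b+\sigma Z\sqrt{\tau_b})$. Thus $\tau_b$
differs from $\tau+s(Z+m(\tau))$ by at most $Cb^2(1+Z^2)$. Since $\hat F$ is
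Lipschitz with constant $\|f\|_\infty$, (iii) follows.

For $b\le b_0$ and $z\le d$, (iv) is a consequence of (iii). For $z>d$, use
$Q_1(d,b)\le Q_1(z,b)\le Q_1(z,0)=Q_1(d,0)$. For $b>b_0$, use
$Q_1\le\|f\|_\infty/r$.
\end{proof}

In particular, $Q$ is jointly continuous and
\begin{equation}\label{blip}
|Q(z,b)-Q(z,0)|\le C_Fb\;.
\end{equation}
The next lemma says that, as far as later inspections are concerned, a small
retention is strictly better than none. Only the next inspection can speak in
favour of full reinsurance.

\begin{lemma}\label{lem:gain}
For $z>d$, the level $b=0$ is not a minimiser. Moreover, there are $b_F,c_F>0$
such that, for $z=d-\kappa\tau\in[0,d]$, $b\le b_F$ and
$s=\sigma b\sqrt\tau/\kappa$,
\begin{equation}\label{gain}
Q(z,0)-Q(z,b)\ge\E\hat F(\tau+s(Z+m(\tau)))-\hat F(\tau)+c_Fb\;.
\end{equation}
\end{lemma}

\begin{proof}
Under $b=1$ the next observation is non-critical with positive probability, so
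$v(z)<(1-\ell)^{-1}$ for all $z$. If $b=0$ were a minimiser at some $z>d$, then
$v(z)\ge1+\ell v(z)$, a contradiction.

Next we show that $u'>0$ almost everywhere. Let $u$ be differentiable at $z>0$,
and let $b$ be a minimiser there. Then
$u(z)-u(z-x)\ge Q(z,b)-Q(z-x,b)$. If $b>0$, Fatou's lemma and \eqref{dz} give
$u'(z)>0$. If $b=0$, Fatou's lemma gives
$u'(z)\ge\int\hat f(t)u'(z+\kappa t)\id t$. Choose $a>0$ with $\Prob[T_1>a]>0$.
By induction on $n\ge0$, we get $u'>0$ almost everywhere on
$\{z>0:z>d-n\kappa a\}$. It follows that
\[
k(z)=\theta\int_0^\infty t\hat f(t)u'(z+\kappa t)\id t
\]
is positive. It is also continuous, being a convolution of an integrable and a
bounded function.

Extend $u$ by $u(0)$ to the negative axis. Integrating \eqref{refl} against
$u'(y)\id y$, we find
\[
Q_2(z,0)-Q_2(z,b)=b\int_0^1\!\!\int_0^\infty\hat f(t)\,
\E[Y_t\,u'(z+\kappa t-xbY_t)]\id t\id x+O(b^2)\;.
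\]
The double integral tends to $k(z)$ as $b\to0$, uniformly in $z$. Indeed, this
is clear if $u'$ is replaced by a continuous function $\psi$ with compact
support. By the Cauchy--Schwarz inequality and \eqref{res}, the replacement
changes both the integral and $k$ by at most $C_F\|u'-\psi\|_{L^2}$. This can be
made arbitrarily small, because $u'$ is bounded and integrable. Now
\eqref{gain} follows from $\min_{[0,d]}k>0$ and Lemma~\ref{lem:lip}(iii).
\end{proof}

For $\eps\ge0$ let
\[
K_\eps=\{z\in[0,d]:Q(z,0)\le u(z)+\eps\}
\]
be the compact set on which full reinsurance has loss at most $\eps$.

\begin{cor}\label{cor:cont}
If $f$ is bounded and continuous on $[0,\infty)$, then $K_\eps$ is empty for
small $\eps$, and the minimisers in \eqref{dpe} are bounded away from zero on
$[0,d]$.
\end{cor}

\begin{proof}
Redefining $\hat F(t)=\hat f(0)t$ for $t<0$ lowers $\hat F$ and gives it a
bounded, uniformly continuous derivative. So the right-hand side of
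\eqref{gain} is at least $\hat f(\tau)sm(\tau)+c_Fb-o(b)$, uniformly in $\tau$.
Fixing a small $b$ gives the first claim, and \eqref{blip} gives the second.
\end{proof}

For Poissonian inspection, this proves the numerical observation of
\cite[Section 4.1.3]{DS} that the optimal retention stays positive as $z\to0$.

\subsection{Discontinuities and Number of Bands}

If $f$ is discontinuous, $K_\eps$ need not be empty. Its size is controlled by
the following lemma, which is proved in Section~\ref{sec:cover}. The point is
that the exponent does not depend on the bounds for $G'$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $c_*\in(0,1/4]$ with the following property. Let
$0<m\le1$ and $s_0>0$, let $J$ be a compact interval, and let $G:\R\to\R$ be
Lipschitz with $G'\ge c_0>0$ almost everywhere. For $0<\eps\le s_0$, the set
\[
A=\{x\in J:\E G(x+s(Z+m))\le G(x)\text{ for all }s\in[\eps,s_0]\}
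\]
can be covered by $C_G\,\eps^{-1+c_*\sqrt m}$ intervals of length $\eps$, where
$C_G$ does not depend on $\eps$.
\end{lemma}

We also need a regularity property of $Q$, which is shown in the appendix.

\begin{lemma}\label{lem:an}
If $F\in\cL_h$, then $Q$ extends to a real analytic function on a neighbourhood
of $[0,\infty)\times(0,1]$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $h>0$, $F\in\cL_h$ and $\gamma=c_*\min\{1,\sqrt{m(h)}\}$.
\begin{enumerate}
\item[(i)] There is an optimal rule whose set of discontinuities has Hausdorff
dimension at most $1-\gamma$.
\item[(ii)] $n_F(\eps)\le C_F\,\eps^{-(1-\gamma)}$ for $0<\eps\le1$.
\item[(iii)] If $f$ is continuous on $[0,\infty)$, then the rule in (i) has
finitely many discontinuities in every bounded interval, and
$n_F(\eps)\le C_F\,\eps^{-1/2}$ for $0<\eps\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first cover $K_\eps$. Let $\eps<c_Fb_F$, with the constants of
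Lemma~\ref{lem:gain}, and let $d-\kappa\tau\in K_\eps$. Then the right-hand side
of \eqref{gain} is at most $\eps$. This forces $\tau>h$, since otherwise
$\hat F(\tau)=0$. Put $m=\min\{1,m(h)\}\le m(\tau)$. As $\tau\le d/\kappa$,
there is $c_0>0$ with $c_Fb\ge2c_0s$. For $G(x)=\hat F(x)+c_0x$ we obtain
\[
\E G(\tau+s(Z+m))-G(\tau)\le\eps-2c_0s+c_0ms\le0\;,\qquad
\eps/c_0\le s\le\sigma b_F\sqrt h/\kappa\;.
\]
By Lemma~\ref{lem:cover}, after enlarging the constant,
\begin{equation}\label{Kcover}
K_\eps\text{ is covered by }C_F\,\eps^{\gamma-1}\text{ intervals of length }\eps\;,
\qquad0<\eps\le d\;.
\end{equation}
In particular, $K_0$ has dimension at most $1-\gamma$.

(i) Let $\beta(z)$ be the smallest minimiser of $Q(z,\cdot)$. It is lower
semicontinuous, hence measurable, and it is optimal by \eqref{loss}. Let
$z_0\notin K_0$. Then $Q(z_0,0)>u(z_0)$, where we use Lemma~\ref{lem:gain} if
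$z_0>d$. By continuity and \eqref{blip}, all minimisers exceed some $b'>0$ on a
compact neighbourhood $I$ of $z_0$ in $[0,\infty)$. By Lemma~\ref{lem:an}, the
restriction of $Q$ to $I\times[b',1]$ is definable in the o-minimal structure
generated by restricted analytic functions \cite{vdD1}, and so is $\beta|_I$. A
definable function of one variable has finitely many discontinuities
\cite[Chapter 3]{vdD2}. Thus $\beta$ has only countably many discontinuities
outside $K_0$.

(ii) We have
\begin{equation}\label{Qint}
Q(z,b)=\ell v(0)+\int_h^\infty\!\!\int_{[0,\infty)}p_t(z,b;y)\id v(y)\,\hat f(t)\id t\;,
\end{equation}
where $\mathrm dv$ is a finite measure. For $t\ge h$ and $z,b>0$, differentiating
\eqref{dz} and using $x\e^{-x}\le1$ gives
$|\partial_z^2p_t|\le C_F(b^{-1}+z^{-1})\varsigma^{-1}\varphi(\xi/2)$. By
\eqref{res},
\begin{equation}\label{second}
|\partial_z^2Q(z,b)|\le C_F(b^{-1}+z^{-1})\;.
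\end{equation}

Let $\eps<d$. Starting from $[0,d]$, bisect a closed interval of length $s$
whenever $s>\eps$ and the interval meets $K_s\cup\{0\}$. By \eqref{Kcover}, at
most $C_Fs^{\gamma-1}$ intervals of each length $s$ arise. On a final interval
of length at most $\eps$, use the minimiser at one of its points. The loss is at
most $2L\eps$.

Now consider a final interval $I$ of length $s>\eps$. On $I$ we have $z\ge s$,
and all minimisers exceed $s/C_F$ by \eqref{blip}. By \eqref{second}, there is
$M=C_F/s$ such that $\tilde u(z)=u(z)-Mz^2/2$ is concave on $I$. Its slope
varies by at most $2L+Ms\le C_F$. We can therefore split $I$ into at most
$C_F\sqrt{s/\eps}$ intervals of length at most $\sqrt{s\eps}$, in the interior
of which this slope varies by at most $\sqrt{\eps/s}$. In each of them, take an
interior point at which $u$ is differentiable, and a minimiser $b$ at that
point. There $Q(\cdot,b)-u$ vanishes together with its derivative. So on the
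whole subinterval its derivative is at most $C_F\sqrt{\eps/s}$ in modulus, and
the loss of $b$ is at most $C_F\eps$.

On $(d,\infty)$ we use an optimal rule. The resulting rule is
$C_F\eps$-optimal. Summing over the dyadic lengths $s>\eps/2$ and using
$\gamma\le1/4$, its number of bands is at most
$C_F\sum_ss^{\gamma-1}\sqrt{s/\eps}\le C_F\,\eps^{\gamma-1}$.

(iii) By Corollary~\ref{cor:cont}, $K_s$ is empty for small $s$. The first claim
follows from the proof of (i) by compactness. In the proof of (ii), the number
of intervals of each length is now bounded, which leaves
$C_F\sum_s\sqrt{s/\eps}\le C_F\,\eps^{-1/2}$ bands.
\end{proof}

\section{Covering of the Contact Set}\label{sec:cover}

We show that $A$ must have gaps on many scales. That such gaps lower the
dimension is the idea of mean porosity \cite{KR}. The sharp order comes from
adding up fourth roots of local averages. We use Kolmogorov's inequality for
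the Hardy--Littlewood maximal operator $\mathcal M$: for an interval $I$,
\begin{equation}\label{kolm}
\int_I(\mathcal M\psi)^{1/4}\le C|I|^{3/4}\|\psi\|_{L^1}^{1/4}\;,
\end{equation}
see \cite[Lemma 5.16]{Duo}. In this section, $c$ and $C$ are absolute constants.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The set $A$ is compact, and we may assume that it is not empty. Its \emph{gaps}
$U$ are the components of $\R\setminus A$, including the two unbounded ones. Put
\[
\rho=G'\;,\qquad P_s\psi(y)=\E\psi(y+sZ)\;,\qquad D_s=(G-P_sG)/s\;.
\]
Let $s_n=48^{-n}s_0$, and let $N$ be the largest index with $s_N\ge\eps$. Let
$\cD_n$ consist of the intervals $[js_n,(j+1)s_n)$, $j\in\mathbb Z$. For
$I\in\cD_n$, write $\av\psi_I$ for the mean of $\psi$ on $I$, $3I$ for the union
of $I$ and its two neighbours, and
\[
\psi_I^*=\sum_{j\in\mathbb Z}\e^{-j^2/4}\av\psi_{I+js_n}\;,\quad
\omega_I=\e^{-\dist(I,A)/s_n}\;,\quad
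\pi_I=\sum_{U\cap I\ne\emptyset}\min\{1,|U|/s_n\}^2\;.
\]
Note that $\pi_I\le3$. For non-negative numbers $x_I$ define
\[
[x]_n=\sum_{I\in\cD_n}s_n\,\omega_I\,x_I^{1/4}\;.
\]
For a function $\psi\ge0$, we let $[\psi]_n$ refer to $x_I=\av\psi_I$. This
functional is subadditive, and
\begin{equation}\label{rules}
[\psi^*]_n\le C[\psi]_n\;,\qquad[\psi]_{n+1}\le[\psi]_n\;.
\end{equation}
The first inequality follows from $\omega_I\le\e^{|j|}\omega_{I+js_n}$. The
second follows from Jensen's inequality and $\omega_{I'}\le\omega_I$ for
$I'\subset I$. We compare the finite quantities
\[
\Psi_n=[\rho]_n\;,\qquad S_n=[D_{s_n}^+]_n\;,\qquad E_n=[\rho^*\pi]_n\;.
\]

\emph{Step 1: one scale.} From
$sD_s(y)=\int_0^\infty(\rho(y-x)-\rho(y+x))\bar\Phi(x/s)\id x$ we get
$|D_s|\le CP_s\rho$. For $I\in\cD_n$ we have, on $3I$,
\[
c\av\rho_I\le P_{s_n}\rho\le C\rho_I^*\;,\qquad P_{s_{n+1}}\rho\le48P_{s_n}\rho\;.
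\]
In particular, $S_n+E_n\le C\Psi_n$.

Let $\delta(y)$ be the distance from $y$ to $A\cap(-\infty,y]$. Then
$\av{\min\{1,\delta/s_n\}}_I\le\pi_I$. If $\delta(y)<\infty$ and
$s\in[\eps,s_0]$, then
$G(y)\ge G(y-\delta(y))\ge P_sG(y-\delta(y)+ms)$. Hence, with an oriented
integral,
\begin{equation}\label{point}
sD_s(y)\ge\int_y^{y+ms-\delta(y)}P_s\rho\;.
\end{equation}
Using \eqref{point} where $\delta\le s_n$, and $|D_s|\le CP_s\rho$ elsewhere, we
obtain
\begin{equation}\label{neg}
\av{D_s^-}_I\le C\rho_I^*\pi_I\;,\qquad I\in\cD_n\;,\quad
s\in\{s_n,s_{n+1}\}\;,\quad s\ge\eps\;.
\end{equation}
Let $n\le N$. If $\pi_I\le m/4$, then $\delta\le ms_n/2$ on at least half of
$I$, and \eqref{point} yields $\av{D_{s_n}^+}_I\ge cm\av\rho_I$. If
$\pi_I>m/4$, then $m\av\rho_I\le4\rho_I^*\pi_I$. Therefore
\begin{equation}\label{onescale}
m^{1/4}\Psi_n\le C(S_n+E_n)\;.
\end{equation}

\emph{Step 2: two scales.} Let $n<N$, $s=s_n$ and $s'=s_{n+1}$. By the semigroup
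property, $D_s=48^{-1}\sum_{0\le i<48^2}P_{s'\sqrt i}D_{s'}$. Thus, for
$I\in\cD_n$,
\[
\av{D_s}_I=\frac{48}{s}\int\nu_ID_{s'}\;,\qquad
\nu_I=48^{-2}\sum_{0\le i<48^2}P_{s'\sqrt i}\one_I\;.
\]
We have $\nu_I\ge\Phi(1)-1/2>1/3$ on $I$, and $\nu_I\le C\e^{-j^2/4}$ on $I+js$.
So
\[
\av{D_{s'}^+}_I\le\tfrac1{16}\av{D_s^+}_I+C(D_{s'}^-)_I^*\;.
\]
By \eqref{rules} and \eqref{neg}, this gives $S_{n+1}\le S_n/2+CE_n$. We sum
this recursion from level $k\le N$ and use \eqref{onescale} and
$S_k+E_k\le C\Psi_k$. The result is
\begin{equation}\label{summed}
m^{1/4}\sum_{n=k}^N\Psi_n\le C\Psi_k+C\sum_{n=k+1}^NE_n\;.
\end{equation}

\emph{Step 3: the contribution of the gaps.} We claim that, for $0<\lambda\le1$,
\begin{equation}\label{gaps}
\sum_{n=k+1}^NE_n\le C\lambda^{1/2}\sum_{n=k+1}^N\Psi_n+C\lambda^{-1/2}\Psi_k\;.
\end{equation}
The function $\chi(x)=\min\{x^{1/4},\lambda^{-3/2}x\}$ is subadditive, and
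$x^{1/4}\le\lambda^{1/2}+\chi(x)$. We apply this to $x=\pi_I$. By
\eqref{rules}, it remains to bound
\[
X=\sum_U\sum_{n>k}s_n\,\chi\bigl(\min\{1,|U|/s_n\}^2\bigr)
\sum_{I\in\cD_n,\;I\cap U\ne\emptyset}\omega_I(\rho_I^*)^{1/4}
\]
by $C\lambda^{-1/2}\Psi_k$. Put
\[
\tilde\rho(x,s)=\frac1s\int\e^{-|y-x|/s}\rho(y)\id y\;,\qquad
M(y)=\sup_{s\le s_{k+1}}\tilde\rho(y,s)\;.
\]
If $I\in\cD_n$ meets $U$, and $x$ is an endpoint of $U$ nearest to $I$, then
$\dist(I,A)=\dist(I,x)$ and
$\rho_I^*\le C\e^{\dist(I,x)/s_n}\tilde\rho(x,s_n)$. So the innermost sum in $X$
is at most $C\sum_{x\in\partial U}\tilde\rho(x,s_n)^{1/4}$.

Let $l=\min\{|U|,s_{k+1}\}$ and $V_{U,x}=\{y\in U:|y-x|<l/2\}$ for
$x\in\partial U$. These intervals are pairwise disjoint and have length $l/2$.
For $y\in V_{U,x}$ and $s\le s_{k+1}$,
\[
\tilde\rho(x,s)\le\max\{1,l/s\}\,\tilde\rho(x,\max\{s,l\})
\le\e\max\{1,l/s\}\,M(y)\;.
\]
For $n>k$ we may replace $|U|$ by $l$ in the argument of $\chi$. Moreover,
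\[
\sum_{n>k}s_n\,\chi\bigl(\min\{1,l/s_n\}^2\bigr)\max\{1,l/s_n\}^{1/4}
\le C\lambda^{-1/2}l\;.
\]
Indeed, the terms are at most $s_n^{3/4}l^{1/4}$ for $s_n\le l$, at most
$(s_nl)^{1/2}$ for $l<s_n\le l/\lambda$, and at most $\lambda^{-3/2}l^2/s_n$
for larger $s_n$. It follows that
\[
X\le C\lambda^{-1/2}\int_{\{\dist(\cdot,A)\le s_k\}}M^{1/4}\;.
\]
The kernel $s^{-1}\e^{-a/s}$ increases in $s$ for $s\le a$. Hence, on
$I\in\cD_k$,
\[
M\le C\mathcal M(\rho\one_{3I})+C\sum_{|j|\ge2}\e^{-48|j|}\av\rho_{I+js_k}\;.
\]
By \eqref{kolm},
$\int_IM^{1/4}\le Cs_k\sum_j\e^{-12|j|}\av\rho_{I+js_k}^{1/4}$. If $I$ meets the
domain of integration, then $\omega_{I+js_k}\ge\e^{-1-|j|}$. Summing over these
$I$ gives $X\le C\lambda^{-1/2}\Psi_k$, which proves \eqref{gaps}.

\emph{Step 4: conclusion.} Choose $\lambda=c\sqrt m$ with $c$ so small that the
first term of \eqref{gaps} is absorbed by the left-hand side of
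\eqref{summed}. For $\Sigma_k=\sum_{n=k}^N\Psi_n$ we obtain
\[
\Sigma_k\le Cm^{-1/2}\Psi_k=Cm^{-1/2}(\Sigma_k-\Sigma_{k+1})\;.
\]
Thus $\Psi_N=\Sigma_N\le Cm^{-1/2}\e^{-N\sqrt m/C}\Psi_0$. Here
$\Psi_0\le C(|J|+s_0)\|\rho\|_\infty^{1/4}$, while each $I\in\cD_N$ that meets
$A$ contributes at least $s_Nc_0^{1/4}$ to $\Psi_N$. Since
$\eps\le s_N<48\eps$, the assertion follows.
\end{proof}

\section{An Inspection Law with a Cantor Set of Switching Levels}\label{sec:ex}

We first arrange that $b=0$ and $b=1$ are equally good for the next inspection
at one drawdown level. We then modify the density on a short interval such that,
in the infinite-horizon problem, the preference changes sign in every gap of a
Cantor set. The main task is to exclude all intermediate retention levels.

\subsection{Balancing Full and No Reinsurance}

For a bounded function $g\ge0$ with compact support, let
\[
\Pi_g(\tau,b)=\int_0^\infty g(t)\bigl(1-p_t(d-\kappa\tau,b;d)\bigr)\id t\;.
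\]
Note that $\Pi_g(\tau,0)=\int_0^\tau g$.

\begin{lemma}\label{lem:tie}
For all sufficiently small $h$ there is $q_0>0$ such that
$g_0=\one_{[h,2h]}+q_0\one_{[9h,10h]}$ has the following properties.
\begin{enumerate}
\item[(i)] $\Pi_{g_0}(2h,0)=\Pi_{g_0}(2h,1)=h$.
\item[(ii)] For every $b_1\in(0,1)$ there is $c>0$ with
$\Pi_{g_0}(2h,b)\le h-c(1-b)$ for $b\in[b_1,1]$.
\item[(iii)] $\lambda:=\partial_\tau\Pi_{g_0}(2h,1)$ lies in $(0,1/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=1/b\ge1$ and $p_t=p_t(d-2\kappa h,b;d)$, and put
\[
A_1(x)=\int_h^{2h}p_t\id t\;,\qquad A_2(x)=\int_{9h}^{10h}(1-p_t)\id t\;,\qquad
q_0=\frac{A_1(1)}{A_2(1)}\;.
\]
Then $h-\Pi_{g_0}(2h,b)=A_1(x)-q_0A_2(x)$, and (i) holds.

Let $a_t=\kappa|t-2h|/(\sigma\sqrt t)$, $a=\kappa\sqrt h/\sigma$ and
$m'=m(10h)$. By \eqref{law}, the integrands are
\begin{align*}
&\bar\Phi(a_tx+m(t))+R_t\;,&&\text{with }a_t\le a\;,&&\text{in }A_1\;,\\
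&\bar\Phi(a_tx-m(t))-R_t\;,&&\text{with }2a\le a_t\le3a\;,&&\text{in }A_2\;.
\end{align*}
The hazard rate $\Lambda=\varphi/\bar\Phi$ is increasing and Lipschitz with
constant $1$. For small $h$ we therefore have
$\Lambda(ax-m')\ge\frac34\Lambda(ax+m')$. Without $R_t$, the logarithmic
derivative in $x$ is thus at least $-a\Lambda(ax+m')$ for the first integrand,
and at most $-\frac32a\Lambda(ax+m')$ for the second.

With constants depending only on the model parameters, $R_t$ and
$\partial_xR_t$ are $O(\e^{-cx^2/h})$, while the main terms are at least
$c\,\e^{-Chx^2}$. So $R_t$ changes the logarithmic derivatives by $o(a)$ as
$h\to0$, uniformly in $x\ge1$. Hence, for small $h$,
$(\log(A_1/A_2))'\ge a\Lambda(0)/4$ on $[1,\infty)$. This gives
\[
A_1(x)-q_0A_2(x)\ge A_1(x)\bigl(1-\e^{-a\Lambda(0)(x-1)/4}\bigr)\;,
\]
and (ii) follows. Finally, $q_0\to1$ as $h\to0$, so \eqref{dz} gives
$0<\lambda=O(\sqrt h)$.
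\end{proof}

\subsection{Description of the Law}

Put $\bar m=m(3h)$ and $\vartheta=C_*\sqrt{\bar m}$, where the absolute constant
$C_*$ is chosen in the next lemma. We fix $h$ so small that Lemma~\ref{lem:tie}
applies, $3\kappa h<d$, $\bar m\le1/4$ and $\vartheta\le1/2$.

For $0<w\le h$ let $J=[2h,2h+w]$. Let $\cC$ be the Cantor set obtained from $J$
by repeatedly removing the open middle fraction $\vartheta$ of each interval.
Its dimension is
\begin{equation}\label{alpha}
\alpha=\frac{\log2}{\log2-\log(1-\vartheta)}\ge1-3\vartheta\;.
\end{equation}
Let $\cC'$ consist of $\cC$ and the midpoints of its bounded gaps, and define
\[
\psi(t)=\bar m\dist(t,\cC)-\dist(t,\cC')\;,\qquad t\in\R\;.
\]
This function vanishes on $\cC$ and satisfies $|\psi'|\le5/4$. In each bounded
gap it has a low positive peak between two deep troughs.

\begin{lemma}\label{lem:profile}
For a suitable absolute constant $C_*$, all $\tau\in\R$ and all $s\ge0$,
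\[
\E\psi(\tau+s(Z+\bar m))\le
\bar m\bigl(\dist(\tau,\cC)-2\dist(\tau,\cC')-4s\bigr)\;.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is clear. For $s>0$, the interval $I=[\tau,\tau+s]$ contains an
open interval of length $\vartheta s/24$ that misses $\cC'$. This is immediate
if the middle third of $I$ misses $\cC$, or if $w\le s/6$. Otherwise, take a
point of $\cC$ in the middle third. It lies in a construction interval whose
length is between $s/12$ and $s/3$, and we use one half of the central gap of
that interval.

The density of $\tau'=\tau+s(Z+\bar m)$ is at least $\varphi(1)/s$ on $I$. So
$\E\dist(\tau',\cC')\ge c_1\vartheta^2s$ with an absolute constant $c_1>0$.
Since $\E|\tau'-\tau|\le2s$, we also have
$\E\dist(\tau',\cC')\ge\dist(\tau,\cC')-2s$. Combining these two bounds with
weights $1-2\bar m\ge1/2$ and $2\bar m$ gives
\[
\E\dist(\tau',\cC')\ge2\bar m\dist(\tau,\cC')+(c_1\vartheta^2/2-4\bar m)s\;.
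\]
Moreover, $\E\dist(\tau',\cC)\le\dist(\tau,\cC)+2s$. The assertion follows with
$C_*^2=20/c_1$.
\end{proof}

The lemma explains the exponent in \eqref{main}. Gaps of relative size
$\vartheta$ lower a Gaussian average on the scale $s$ by about $\vartheta^2s$.
This has to outweigh the shift $\bar ms$, which is the reinsurance premium saved
by a small retention.

From now on, constants may depend on the model parameters and on $h$, but not on
$w$, which will be small. Let $\mathcal X$ be the set of pairs $(q,H)$, where
$|q-q_0|\le\sqrt w$ and $H:J\to\R$ is increasing and Lipschitz with constant
$1$, with $H(2h)=0$. It is a compact convex subset of $\R\times C(J)$. To
$(q,H)$ we assign
\begin{equation}\label{density}
g=\one_{[h,2h]}+H'\one_J+q\one_{[9h,10h]}\;,\qquad
f(t)=w\,\e^{rt}g(t)+w^2\one_{(10h,t^*]}(t)\;,
\end{equation}
where $t^*$ is chosen such that $f$ is a probability density. This law belongs
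to $\cL_h$. We write $G(t)=\int_{-\infty}^tg$. For $\tau\in J$ and
$z=d-\kappa\tau$, let
\[
\Gamma(\tau,b)=\frac{Q(z,1)-Q(z,b)}{w}
\]
be the scaled advantage of the level $b$ over no reinsurance.

\begin{lemma}\label{lem:fix}
For small $w$ there is $(q,H)\in\mathcal X$ such that
$\Gamma(\tau,0)=\lambda\psi(\tau)/2$ for all $\tau\in J$. For this pair,
$G'=\lambda+\lambda\psi'/2+O(\sqrt w)$ almost everywhere on $J$.
\end{lemma}

\begin{proof}
For any $(q,H)\in\mathcal X$ we have
$Q(z,b)/w=G(\infty)-\Pi_g(\tau,b)+e(\tau,b)$, where
\[
e(\tau,b)=\frac{Q_2(z,b)}{w}+w\int_{10h}^{t^*}\e^{-rt}p_t(z,b;d)\id t\;.
\]
The quantities $\|f\|_\infty$, $\ell$, $\|u\|_\infty$ and $L$ are all $O(w)$. By
Lemma~\ref{lem:lip}, $e$ and its Lipschitz constant in $\tau$ are $O(w)$, and
\begin{equation}\label{err}
|e(\tau,b)-e(\tau,0)|\le Cwb\;,\qquad|e(\tau,b)-e(\tau,1)|\le Cw(1-b)\;.
\end{equation}
For the last bound we also use that, by \eqref{law},
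$|\partial_bp_t(z,b;d)|\le C\sqrt t$ for $t\ge h$, $z\le d$ and $b\ge1/2$.

Put
\[
\Xi(\tau)=G(\tau)-\Gamma(\tau,0)=\Pi_g(\tau,1)-e(\tau,1)+e(\tau,0)\;.
\]
We have $\|g-g_0\|_{L^1}=O(\sqrt w)$, and $p_t(z,1;d)$ is smooth in
$(t,z)\in[h,10h]\times[0,d]$. Hence
\[
\Xi(2h)=h+(q-q_0)A_2(1)+O(w)\;,\qquad
\Xi'=\lambda+O(\sqrt w)\quad\text{a.e. on }J\;.
\]
Consider the map
\[
(q,H)\longmapsto\Bigl(q+\frac{h-\Xi(2h)}{A_2(1)}\,,\;
\Xi-\Xi(2h)+\frac\lambda2\psi\Bigr)\;.
\]
The first component is $q_0+O(w)$. The second vanishes at $2h$, and its slope
lies between $3\lambda/8$ and $13\lambda/8$, up to $O(\sqrt w)$. So the map
sends $\mathcal X$ into itself for small $w$.

The map is also continuous. Indeed, $\hat F$ depends continuously on $(q,H)$ in
the supremum norm. Each of the two terms in \eqref{law} has values in $[0,1]$
and at most two intervals of monotonicity in $t$. So $t\mapsto p_t(z,b;y)$ has
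variation at most $4$, which is also true for $b=0$. Let $\hat F_1$ belong to a
second pair. Integration by parts gives
\[
\Bigl|\int_0^\infty\E[v(\Delta_z^b(t))]\id(\hat F_1-\hat F)(t)\Bigr|
\le5\|v\|_\infty\|\hat F_1-\hat F\|_\infty
\]
for all $z$ and $b$. Because \eqref{dpe} is a contraction, $v$ depends
continuously on $(q,H)$ in the supremum norm. The same then holds for $Q$ and
$\Xi$.

By Schauder's theorem there is a fixed point. It satisfies $\Xi(2h)=h$ and
$G=h+H=\Xi+\lambda\psi/2$ on $J$, which gives both assertions.
\end{proof}

\subsection{The Optimal Rules}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all
$\theta>\eta>0$ and $\sigma,r,d>0$, and all $h$ below a bound depending on these
parameters, there are a law $F\in\cL_h$ and a Cantor set $K\subset(0,d)$ of
dimension $\alpha\ge1-C\sqrt{m(h)}$ such that the following holds.
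\begin{enumerate}
\item[(i)] Every optimal rule takes both values $0$ and $1$ in every
neighbourhood of every point of $K$.
\item[(ii)] There is $c_F>0$ such that, for all small $\eps>0$, every
$\eps$-optimal rule has total variation at least $c_F\,\eps^{-\alpha}$ on
$[0,d]$. In particular, $n_F(\eps)\ge c_F\,\eps^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the law from Lemma~\ref{lem:fix} and $K=d-\kappa\,\cC$. The bound on
$\alpha$ is \eqref{alpha}. We estimate $\Gamma(\tau,b)$ for $\tau\in J$,
starting with small $b$.

Let $\Theta(t)=G(t)-\lambda t-\lambda\psi(t)/2$. By Lemma~\ref{lem:fix},
$\Theta'=O(\sqrt w)$ on $J$. On $[h,2h]$ we have
$\Theta'\ge1-3\lambda/2>0$, and on $[2h+w,9h]$ we have
$\Theta'\le-\lambda/2<0$. Outside $[h,9h]$, we use that $|t-\tau|\ge h$ and that
$\Theta$ is Lipschitz. Altogether,
\[
\Theta(t)-\Theta(\tau)\le C\sqrt w\,|t-\tau|+C(t-\tau)^2\;,\qquad t\in\R\;.
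\]
Since $\Theta(\tau)=\Xi(\tau)-\lambda\tau$, this reads
\begin{equation}\label{Gbound}
G(t)-\Xi(\tau)\le\lambda(t-\tau)+\frac\lambda2\psi(t)
+C\sqrt w\,|t-\tau|+C(t-\tau)^2\;.
\end{equation}

Let $b\le b_0$ and $s=\sigma b\sqrt\tau/\kappa$, which is comparable to $b$.
Applying Lemma~\ref{lem:lip}(iii) to $\e^{rt}g(t)$ and using
$m(\tau)\le\bar m$, we get $\Pi_g(\tau,b)\le\E G(\tau+s(Z+\bar m))+Cb^2$.
Moreover,
\[
\Gamma(\tau,b)=\Pi_g(\tau,b)-\Xi(\tau)+e(\tau,0)-e(\tau,b)\;.
\]
So \eqref{err} and \eqref{Gbound} give
\[
\Gamma(\tau,b)\le\frac\lambda2\E\psi(\tau+s(Z+\bar m))+\lambda\bar ms
+C(\sqrt w+b)s\;.
\]
Fix $b_1\in(0,\min\{b_0,1/4\}]$ with $Cb_1\le\lambda\bar m/4$, and take $w$ with
$C\sqrt w\le\lambda\bar m/4$. By Lemma~\ref{lem:profile},
\begin{equation}\label{smallb}
\Gamma(\tau,b)\le\frac{\lambda\bar m}{2}
\bigl(\dist(\tau,\cC)-2\dist(\tau,\cC')-s\bigr)\;,\qquad0\le b\le b_1\;.
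\end{equation}

On $[b_1,1]$, the function $b\mapsto\Pi_g(\tau,b)-\Pi_{g_0}(2h,b)$ has a
derivative of order $\sqrt w$, because $p_t$ is smooth there. We combine this
with Lemma~\ref{lem:tie}(i), (ii) and \eqref{err}. After decreasing $w$ once
more, there is $c>0$ with
\begin{equation}\label{largeb}
\Gamma(\tau,b)\le-c(1-b)\;,\qquad b_1\le b\le1\;.
\end{equation}
The law is now fixed.

Consider a bounded gap of $\cC$ with length $l$. At its midpoint $\tau$, we have
$\Gamma(\tau,0)=\lambda\bar ml/4$. By \eqref{smallb}, all $b\in(0,b_1]$ give a
strictly smaller value, and by \eqref{largeb}, all $b\ge b_1$ give at most $0$.
So $b=0$ is the only minimiser of $Q$ at the corresponding drawdown, and every
$b\ge1/4$ has loss at least $c_Fl$.

At a quarter point $\tau$ of the gap, both distances in \eqref{smallb} equal
$l/4$. Thus $\Gamma(\tau,b)\le-\lambda\bar ml/8$ for $b\le b_1$. By
\eqref{largeb} and $\Gamma(\tau,1)=0$, the only minimiser is $b=1$, and every
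$b\le3/4$ has loss at least $c_Fl$.

Every neighbourhood of a point of $\cC$ contains a bounded gap, so (i) follows
from \eqref{loss}. Likewise, an $\eps$-optimal rule varies by at least $1/2$ in
each gap of $K$ for which $l>\eps/c_F$. For each $n\ge0$, the set $\cC$ has
$2^n$ gaps of length $\vartheta w((1-\vartheta)/2)^n$. For small $\eps$, the
number of gaps with $l>\eps/c_F$ is therefore at least a constant times
$\eps^{-\alpha}$. This proves (ii).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{main} and its
counterpart for $n_F$.

\begin{rem}
The discontinuities on $K$ remain if optimality is required for one initial
drawdown only. By \eqref{loss}, such a rule almost surely uses minimisers. It
cannot choose $b=0$ forever, by Lemma~\ref{lem:gain}. After a positive
retention, the next observed drawdown has a strictly positive density on
$(0,\infty)$. So the rule is a minimiser almost everywhere. By continuity of
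$Q$, minimisers are close to $0$ near the midpoints above and close to $1$ near
the quarter points. Hence the rule has oscillation $1$ at each point of $K$,
even after a change on a null set.
\end{rem}

\begin{rem}
The algorithms of \cite[Section 4]{DS} compute the retention on a grid of
drawdown levels. For a bounded density, Lemma~\ref{lem:lip} shows that a uniform
grid with $O(1/\eps)$ bands on $[0,d]$ supports an $\eps$-optimal rule. By
Theorem~\ref{thm:lower}, no choice of grid, adaptive or not, replaces this by
$O(\eps^{-a})$ with one $a<1$ for all bounded densities.
\end{rem}

\begin{rem}
Our bounds determine the order of the codimension in \eqref{main}, but not its
constant. The law \eqref{density} is a worst case in which a prompt follow-up
inspection is rare and most waiting times are long. The upper bounds use both
the bounded density and the minimal waiting time, and we make no claim about
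them for laws with atoms or unbounded densities.
\end{rem}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:an}]
Fix $(z',b')\in[0,\infty)\times(0,1]$. The expression \eqref{law} is holomorphic
in $(z,b)$ for $b\ne0$. By \eqref{Qint}, it suffices to find $\iota>0$ such that
$|p_t(z,b;y)|\le2\e^{rt/2}$ for all $t\ge h$, all $y\ge0$ and all complex
$(z,b)$ within distance $\iota$ of $(z',b')$.

Each of the two terms in \eqref{law} has the form $\e^a\Phi(\zeta)$ and lies in
$[0,1]$ at $(z',b')$. Integrating $\varphi$ along a horizontal line gives
\[
|\Phi(\zeta)|\le\e^{(\operatorname{Im}\zeta)^2/2}\,\Phi(\operatorname{Re}\zeta)\;.
\]

Suppose first that $y>Mt$. Then
$\zeta=-y(\sigma b\sqrt t)^{-1}(1+O(1/M))$. For $M$ large and $\iota$ small, we
have $\operatorname{Re}\zeta\le-cy/\sqrt t$ and
$|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|/2$. The term is then at most
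$\exp\{Cy-c'y^2/t\}$ in modulus, where $C$ and $c'$ do not depend on $M$. We fix
$M$ so large that this is at most $1$.

Now let $y\le Mt$. Then $|\zeta|\le C\sqrt t$. Compared with their values at
$(z',b')$, the number $\zeta$ changes by at most $C\iota\sqrt t$ and $a$ changes
by at most $C\iota t$. Since $(\log\Phi)'(x)\le1+|x|$ for real $x$, the term is
at most $\e^{C\iota t}$ in modulus. Choosing $\iota\le r/(2C)$ completes the
proof.
\end{proof}

\end{document}
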